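# Minimax Deconvolution of Stick Mixtures with Freely Chosen Directions and b-Values, with Application to Elastic Basis Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture models for diffusion-weighted MRI (DWI) are used to estimate the fiber orientation distribution function (fODF). Zheng, Pestilli and Rokem [1] fit such mixtures by elastic basis pursuit (EBP) and measured the error in earth mover's distance (EMD). We ask how small any method can make this error in the worst case. Our model has an unrestricted number of sticks (fascicles with zero radial diffusivity), unknown axial diffusivities in a fixed interval, and a fixed, known noise level. The $n$ directions and $b$-values may be chosen adaptively, subject to $b\le B$.

Under Gaussian noise we find the minimax EMD up to constant factors for all $n\ge2$ and $B\ge1$. It is $\log\log n/\log n$ for fixed $B$ and $n^{-1/5}$ for unlimited $B$. Under Rician noise we do the same for mixtures whose signal is at least a fixed multiple of $(1+\sqrt b)^{-1}$, as holds when the fODF has a density bounded below. The rate for unlimited $B$ is then $n^{-1/7}$. Without this condition, we determine the Rician rate for $B\le n^{1/4-\varepsilon}$, and place it between $n^{-1/7}$ and $n^{-1/8+\varepsilon}$ for unlimited $B$. On a suitable multi-shell design, with averaged and debiased data, EBP attains each of our upper bounds within a factor $n^\varepsilon$.

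## 1 Introduction

A DWI measurement is specified by a unit vector $x$ and a diffusion weighting $b\ge0$, which we combine into $q=\sqrt b\,x\in\mathbb R^3$. Measurements with a common $b$ form a *shell*. The noiseless signal from a voxel is the mixture

$$
S_\mu(q)=\int_\Theta f_\theta(q)\,d\mu(\theta),\qquad f_{(v,\lambda)}(q)=e^{-\lambda(q\cdot v)^2},\qquad \Theta=\mathbb S^2\times[\lambda_0,1].\tag{1}
$$

Here $v$ is the direction of a fascicle, $\lambda$ is its axial diffusivity, and $\mu$ is a probability measure. We fix $0<\lambda_0<1$, in units where the largest diffusivity is 1. The simulations in [1] use this kernel with $\lambda_0=1/4$. A measurement returns

$$
y=S_\mu(q)+\sigma\zeta\quad\text{(Gaussian)},\qquad\text{or}\qquad y=\sqrt{(S_\mu(q)+\sigma\zeta)^2+(\sigma\zeta')^2}\quad\text{(Rician)},
$$

where $\zeta,\zeta'$ are fresh independent standard normals and $\sigma>0$ is known.

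The fODF $\nu_\mu$ is the distribution of the axis $\pm v$ under $\mu$. Following [1, 2], we measure error by the EMD, the 1-Wasserstein distance for the metric $d(v,v')=\arccos|v\cdot v'|$.

The guarantee proved for EBP in [1] concerns the residual sum of squares, while its accuracy in EMD is studied by simulation. This leaves open how much a better algorithm could gain, and how much better measurements could gain. We address both questions in the minimax sense.

### 1.1 Error rates - existing approaches

Standard fODF estimators deconvolve a known kernel on a given shell [3, 4]. Minimax rates are known for density deconvolution on the sphere [5] and for Wasserstein deconvolution in Euclidean space [6, 7]. In those problems the kernel is known and fixed. In (1), every component has its own unknown kernel width, and the experimenter can rescale all the widths before each measurement.

The physical tradeoffs are well documented. Small $b$-values carry little information about high spherical harmonics [8]. At large $b$, the signal from a smooth distribution of sticks decays like $b^{-1/2}$ and, once rescaled, approaches a Funk transform [9]. Weak signals are distorted by the Rician noise floor [10]. To our knowledge, these effects have not been combined into a minimax rate over designs, even for known diffusivities.

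### 1.2 Choosing the measurements

Fix $n\ge2$ and $1\le B\le\infty$. A *procedure* chooses $q_1,\dots,q_n$ with $|q_i|^2\le B$ and returns a probability measure $\hat\nu$. Each $q_i$ may depend on earlier data and on independent randomness. For a class $\mathcal C$ of mixtures, put

$$
\mathcal R(\mathcal C)=\inf_{\text{procedures}}\ \sup_{\mu\in\mathcal C}\ \mathbb E\,\mathrm{EMD}(\hat\nu,\nu_\mu).
$$

We write $\mathcal R_G$ for Gaussian noise and $\mathcal R_R$ for Rician noise.

Let $\mathcal M$ be the class of all probability measures on $\Theta$. For fixed $0<\kappa\le1/3$, let $\mathcal M_\kappa$ be the subclass with

$$
S_\mu(q)\ge\frac{\kappa}{1+|q|}\qquad\text{whenever }|q|^2\le B.
$$

Since $\int_0^1e^{-|q|^2s^2}ds\ge\frac{2}{3(1+|q|)}$, this holds whenever $\nu_\mu$ dominates $3\kappa/2$ times the uniform distribution.

All our rates have the form $1/L_p$, where $L_p=L_p(n,B)\ge1$ is the unique solution of

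$$
L^p\,e^{\Psi(L)}=n,\qquad \Psi(L)=L\log(1+L/B).\tag{2}
$$

We take $\Psi=0$ if $B=\infty$. The main regimes, verified in Section 5.1, are as follows.

| Largest $b$-value | Order of $1/L_p$ |
|---|---|
| $1\le B\le\log n$ | $\log(1+B^{-1}\log n)/\log n$ |
| $\log n\le B\le n^{2/p-\varepsilon}$ | $(B\log n)^{-1/2}$ |
| $B\ge n^{2/p}$ | $n^{-1/p}$ |

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $\lambda_0,\sigma,\kappa$ and on fixed exponents $\varepsilon,\eta$. They never depend on $n$, $B$, $L$ or $\mu$. Integrals on the sphere use the uniform probability measure.

## 2 Minimax Deconvolution

We first bound the information in one measurement. We then construct an approximate inverse of (1) that is valid for all diffusivities at once, and combine the two to obtain the rates. *(Complete proofs are in Section 5.)*

### 2.1 Lower bounds

For an integer $J\ge2$, project the function $v\mapsto e^{-b(x\cdot v)^2}$ onto the spherical harmonics of degrees $2J,2J+2,\dots,4J$. Let $E_J(b)$ be the squared $L^2$ norm of the projection.

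**Proposition 1.** *For $0<b\le B$,*

$$
E_J(b)\le4J^{-1}(1+J/b)^{-J}\le 4J^{-1}e^{-\Psi(J)},\qquad E_J(b)/b\le16J^{-3}e^{-\Psi(J)}.
$$

Rician noise causes a further loss, because only the square of a weak signal is visible.

**Proposition 2.** *Let $P_s$ be the Rician law with signal $s$. For $s,t\in[0,1]$, we have $\mathrm{KL}(P_s\|P_t)\le C(s^2-t^2)^2$.*

These two facts explain the exponents. At angular resolution $1/J$ there are about $J^2$ unknown coefficients. The total information about them in one measurement is $O(J^{-3})$ under Gaussian noise and $O(J^{-5})$ under Rician noise. This holds for every $q$, so adaptive choices cannot avoid it.

**Proposition 3.** *We have $\mathcal R_G(\mathcal M_\kappa)\gtrsim1/L_5$ and $\mathcal R_R(\mathcal M_\kappa)\gtrsim1/L_7$. The same bounds hold for the class of all finite mixtures. They remain true if every diffusivity is known to equal 1.*

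### 2.2 From shells to the fODF

Fix a target resolution $1/L$ with $L\ge1$, and put $B_L=\min(B,L^2)$. A kernel of width $1/L$ requires $b\approx L^2$, which may exceed $B$. We synthesize one from the available shells, using a Jackson kernel.

**Proposition 4.** *There are $\beta>0$, finitely many $b_i\in[\beta,B_L]$, real coefficients $c_i$, and an even function $F\in C_c^\infty(\mathbb R)$ with $F(0)=1$, such that*

$$
F(t)=\sum_ic_ie^{-b_it^2}\quad(|t|\le1),\qquad \sum_i|c_i|+\beta^{-1}\le Ce^{C\Psi(L)},
$$

*and $|F^{(k)}(t)|\le C_kL^k(1+L|t|)^{-4}$ for all $k\ge0$ and $t\in\mathbb R$.*

The unknown diffusivities are handled by the principle behind diffusion spectrum imaging [11]. The signal is the Fourier transform of a displacement distribution. Along a stick, the diffusivity changes the length of a displacement but not its axis, so the angular marginal of that distribution is $\nu_\mu$. We use Richardson extrapolation and a radius-dependent smoothing to recover this marginal without logarithmic losses.

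Let $H$ be the Hilbert space of real, even, mean-zero functions on $\mathbb S^2$ with norm $\|\varphi\|_H=\|\nabla\varphi\|_{L^2}$. Let $\mathcal L$ be the set of its 1-Lipschitz elements. Then $\mathcal L$ lies in the unit ball of $H$, its elements are bounded by $\pi/2$, and

$$
\mathrm{EMD}(\nu,\nu')=\sup_{\varphi\in\mathcal L}\int\varphi\,d(\nu-\nu').
$$

We extend $S_\mu$ and $\nu_\mu$ to finite nonnegative measures, and write $|\mu|$ for total mass.

**Proposition 5.** *Fix $0<\eta<1$. There are a number $1\le A\le Ce^{C\Psi(L)}$ and a random pair $(q,T)\in\mathbb R^3\times H$ with the following properties.*

*(a) For every finite nonnegative $\mu$ on $\Theta$ and every $\varphi\in\mathcal L$,*

$$
\Big|\mathbb E\big[\langle T,\varphi\rangle_H\,S_\mu(q)\big]-\int\varphi\,d\nu_\mu\Big|\le C|\mu|/L.
$$

*(b) $\mathbb E\|T\|_H^2\le A^2L^3$, and $\mathbb E\langle T,\varphi\rangle_H^2\le A^2L^{1+\eta}$ for every $\varphi\in\mathcal L$.*

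*(c) $|q|^2\le B_L$, the direction of $q$ is uniform and independent of $|q|$, and $\log(1+|q|)$ has a density bounded by $A$.*

For Gaussian noise this gives the following estimator.

1. Draw $n$ independent copies $(q_i,T_i)$ and measure $y_i$ at $q_i$.
2. Form $Z=n^{-1}\sum_iy_iT_i$.
3. From a fixed finite $1/L$-net of probability measures in EMD, return a minimizer $\hat\nu$ of $\operatorname{err}(Z,\nu)=\sup_{\varphi\in\mathcal L}|\langle Z,\varphi\rangle_H-\int\varphi\,d\nu|$.

By the triangle inequality,

$$
\mathrm{EMD}(\hat\nu,\nu_\mu)\le2\operatorname{err}(Z,\nu_\mu)+1/L.\tag{3}
$$

For Rician noise, and for EBP, we also need a deterministic design. Although $q$ is three-dimensional, little more than $L^2$ points suffice.

**Proposition 6.** *Fix $0<\eta<1$ and let $1\le L\le n$. There is a list $q^1,\dots,q^D$ of $D\le CL^2n^\eta$ points of the ball $|q|^2\le B_L$, with repetitions allowed, and a linear map $\mathcal I$ from $\mathbb R^D$ to functions on that ball, with the following properties. Write $\|z\|_D^2=D^{-1}\sum_jz_j^2$, and identify a signal with its values on the list.*

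*(a) Each value $\mathcal Iz(q)$ is a combination of at most $C$ entries of $z$, with coefficients bounded by $C$.*

*(b) $|\mathcal IS_\mu-S_\mu|\le C|\mu|/n$ on the ball, for every finite nonnegative $\mu$.*

*(c) For the random $q$ of Proposition 5, $\mathbb E(\mathcal Iz(q))^2\le CAn^\eta\|z\|_D^2$.*

*(d) At least a fraction $cn^{-\eta}$ of the listed points equal 0.*

The *grid design* measures each listed point $\lfloor n/(2D)\rfloor$ times. With a bar denoting the average over these repetitions, set

$$
\hat y_j=\overline{y}\quad\text{(Gaussian)},\qquad \hat y_j=\big(\overline{y^2}-2\sigma^2\big)_+^{1/2}\quad\text{(Rician)}.\tag{4}
$$

### 2.3 Convergence results

The preceding propositions give our main result.

**Theorem 1.** *For all $n\ge2$ and $1\le B\le\infty$, and every fixed $\varepsilon>0$,*

$$
\mathcal R_G(\mathcal M)\asymp\frac1{L_5},\qquad \mathcal R_R(\mathcal M_\kappa)\asymp\frac1{L_7},\qquad \frac1{L_7}\lesssim\mathcal R_R(\mathcal M)\lesssim\frac1{L_{8+\varepsilon}}.
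$$

*All three upper bounds are attained with nonadaptive designs.*

We next compare EBP with these limits. Given a residual $r$, EBP calls an oracle for a kernel whose normalized correlation with $r$ is at least $\alpha\rho(r)$, where $0<\alpha\le1$ and

$$
\rho(r)=\sup_{\theta\in\Theta}\ \langle r,f_\theta\rangle_D/\|f_\theta\|_D.
$$

It adds this kernel to the active set, refits by nonnegative least squares (NNLS), and deletes kernels of weight zero. If $\rho(r)\le0$, the fit is already optimal and is retained. We use no penalty and start from any NNLS fit.

**Theorem 2.** *Fix $0<\varepsilon\le1$. Let $(p,\mathcal C)$ be $(5,\mathcal M)$ for Gaussian noise, and either $(7,\mathcal M_\kappa)$ or $(8,\mathcal M)$ for Rician noise. For all $n\ge C$ and $1\le B\le\infty$ there is a grid design with the following property. Run EBP on the data (4) for any number $m\ge n/\alpha^2$ of iterations, and let $\hat\nu$ be the normalized fODF of the fit (arbitrary if the fit is zero). Then*

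$$
\sup_{\mu\in\mathcal C}\mathbb E\,\mathrm{EMD}(\hat\nu,\nu_\mu)\lesssim1/L_{p+\varepsilon}\le n^\varepsilon/L_p.
$$

## 3 DWI Results and Discussion

**Bounded $b$-values.** For fixed $B$, the minimax error is of order $\log\log n/\log n$ under both noise models. More generally, for $B\le n^{1/4-\varepsilon}$ the table shows that the lower and upper bounds have the same order. In this range no procedure improves the worst-case error of EBP on the grid design by more than a constant factor.

**Large $b$-values.** Gaussian data allow error $n^{-1/5}$, and by (2) this requires $B\gtrsim n^{2/5}$. Rician data allow at best $n^{-1/7}$. Discarding the phase of the signal therefore changes the exponent, and no bias correction can undo the loss. Wherever Theorem 1 is sharp, adaptive acquisition and knowledge of the diffusivities are each worth at most a constant factor.

**Other kernels and designs.** The general kernel in [1] allows radial diffusion, and each experiment there uses a single shell. Both choices matter. The second statement below is an instance of the familiar degeneracy between kernel and orientation parameters (see [12]).

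**Proposition 7.** *(a) Multiply the kernel in (1) by $e^{-\lambda_\perp b}$, for a fixed and known $\lambda_\perp>0$. For $B=\infty$, we then have $\mathcal R_R(\mathcal M)\ge\mathcal R_G(\mathcal M)\asymp1/\log n$, with constants depending on $\lambda_\perp$.*

*(b) In model (1), if the $b$-values are confined to a fixed finite set, the minimax risk over $\mathcal M$ does not tend to zero under either noise model.*

**Limitations.** Our rates are worst-case over an unrestricted number of fascicles, so a voxel known to contain only a few may be much easier. We have not optimized the constants. We also have not determined the Rician rate on all of $\mathcal M$ for very large $B$. For $B=\infty$ its exponent lies between $1/8$ and $1/7$.

## 4 Conclusions

We determined the minimax EMD for stick mixtures with unknown diffusivities, jointly in the number of measurements and the largest $b$-value. The result covers all mixtures under Gaussian noise, and mixtures with a lower bound on the signal under Rician noise. In both cases EBP comes within a factor $n^\varepsilon$ of the limit on a suitable design. Larger worst-case gains than that require different measurements or stronger assumptions on the tissue.

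## 5 Supplemental Material

### 5.1 The order of $L_p$

The function $\Psi$ is nondecreasing, and $\Psi(cL)\le c\Psi(L)$ for $0<c\le1$. If $B\ge n^{2/p}$, then $\Psi(L_p)\le L_p^2/B\le1$, so $L_p\asymp n^{1/p}$.

In the other two regimes, let $\ell$ solve $\Psi(\ell)=\log n$, so that $L_p\le\ell$. Inverting $x\log(1+x)$ shows that $1/\ell$ has the order given in the table. In particular $\ell^p\lesssim n^{1-\varepsilon'}$ for some fixed $\varepsilon'>0$. For small $c$ it follows that $(c\ell)^pe^{\Psi(c\ell)}\le(c\ell)^pn^c\le n$. Hence $L_p\ge c\ell$.

Finally, $L_{p+\varepsilon}\le L_p$ and (2) give $L_p^p\le L_{p+\varepsilon}^{p+\varepsilon}$. Therefore $L_p\le n^\varepsilon L_{p+\varepsilon}$ for $p\ge1$.

### 5.2 Proofs of the lower bounds

**Proof of Proposition 1.** Let $P_l$ be the Legendre polynomial, and put $a_j(b)=\int_0^1e^{-bs^2}P_{2j}(s)\,ds$. Then

$$
E_J(b)=\sum_{j=J}^{2J}(4j+1)a_j(b)^2.
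$$

The moment $\int_0^1s^{2k}P_{2j}(s)\,ds$ vanishes for $k<j$. For $k\ge j$ it equals

$$
\frac{k!\,\Gamma(k+\frac12)}{2\,(k-j)!\,\Gamma(k+j+\frac32)}.
$$

Expanding the exponential and using the beta integral gives a form of the known expression for these coefficients [9]:

$$
a_j(b)=\frac{(-b)^j}{2\,j!}\int_0^1e^{-bz}z^{j-1/2}(1-z)^j\,dz.
$$

Use $(1-z)^j\le e^{-jz}$, extend the integral to infinity, and apply $\Gamma(j+\frac12)\le j!/\sqrt j$. This yields

$$
a_j(b)^2\le\frac{(1+j/b)^{-2j}}{4j(b+j)},\qquad\text{so}\qquad E_J(b)\le\frac{4J}{b}(1+J/b)^{-2J}.
$$

By the binomial theorem, $(1+J/b)^J\ge\max\{J^2/b,\ J^4/(4b^2)\}$. Apply this to one factor $(1+J/b)^{-J}$. The other factor is at most $e^{-\Psi(J)}$. $\Box$

**Proof of Proposition 2.** Under $P_0$, write $y=\sigma|\zeta|$ with $\zeta$ standard normal in $\mathbb R^2$. The likelihood ratio $\Lambda_s=dP_s/dP_0$ is the average of $\exp(s\,e\cdot\zeta/\sigma-s^2/2\sigma^2)$ over unit vectors $e$. Jensen's inequality gives $\Lambda_t\ge e^{-1/(2\sigma^2)}$. Integrating first over $\zeta$ gives

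$$
\mathbb E_0\Lambda_s\Lambda_t=\frac1{2\pi}\int_0^{2\pi}e^{st\cos\vartheta/\sigma^2}d\vartheta=\sum_{k\ge0}\frac{(st)^{2k}}{(2\sigma^2)^{2k}(k!)^2}.
$$

Bounding KL by the $\chi^2$ divergence, we obtain

$$
\mathrm{KL}(P_s\|P_t)\le\mathbb E_0\frac{(\Lambda_s-\Lambda_t)^2}{\Lambda_t}\le e^{1/(2\sigma^2)}\sum_{k\ge1}\frac{(s^{2k}-t^{2k})^2}{(2\sigma^2)^{2k}(k!)^2}.
$$

Now use $|s^{2k}-t^{2k}|\le k|s^2-t^2|$. $\Box$

**Proof of Proposition 3.** We use Assouad's method, summing divergences over coordinates to handle adaptivity, as in [14]. Let $p=5$ for Gaussian noise and $p=7$ for Rician noise. Put $J=\lceil L_p\rceil+1$.

*The perturbations.* The localization theorem of [13] states that, for smooth $h$ with compact support in $(0,\infty)$,

$$
\Big|\sum_lh(l/N)(2l+1)P_l(\cos\vartheta)\Big|\le C_hN^2(1+N\vartheta)^{-3}\qquad(N\ge1,\ 0\le\vartheta\le\pi).
$$

Fix a smooth $h$ that is positive on $(1,2)$ and zero elsewhere, and put

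$$
K_h(v,z)=\sum_jh(j/J)(4j+1)P_{2j}(v\cdot z).
$$

Taking even parts with $N=2J$ gives $|K_h(v,z)|\lesssim J^2(1+Jd(v,z))^{-3}$, and likewise for $K_{h^2}$.

Let $z_1,\dots,z_I$ be a maximal $C_0/J$-separated set of axes, and put $\psi_i=J^{-2}K_h(\cdot,z_i)$. The Gram matrix of the $\psi_i$ has entries $J^{-4}K_{h^2}(z_i,z_k)$. Its diagonal entries are of order $J^{-2}$. By separation, its absolute off-diagonal row sums are $O(J^{-2}C_0^{-3})$. Fixing $C_0$ large, we get

$$
I\asymp J^2,\qquad \sum_i|\psi_i|\le C,\qquad \Big\|\sum_it_i\psi_i\Big\|_{L^2}^2\asymp J^{-2}\sum_it_i^2.\tag{5}
$$

For $\omega\in\{\pm1\}^I$, let $\mu_\omega$ have $\lambda=1$ and direction density $1+\delta\sum_i\omega_i\psi_i$. The $\psi_i$ are even and have mean zero. For a small constant $\delta$, the density lies in $[1/2,3/2]$. Thus $\mu_\omega\in\mathcal M_\kappa$ and $S_{\mu_\omega}(q)^2\le C/b$.

*Separation.* Let $g$ be the difference of the densities for $\omega\ne\omega'$. It is an even spherical polynomial of degree at most $4J$, bounded by $C\delta$. Bernstein's inequality on great circles gives $\mathrm{Lip}(g)\le C\delta J$. Using $g$ itself as a test function,

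$$
\mathrm{EMD}(\nu_{\mu_\omega},\nu_{\mu_{\omega'}})\ge\frac{\|g\|_{L^2}^2}{\mathrm{Lip}(g)}\ge c\delta J^{-3}\,\#\{i:\omega_i\ne\omega_i'\}.\tag{6}
$$

*Information.* Let $\omega^i$ be $\omega$ with coordinate $i$ reversed. The Bessel inequality implied by (5) gives, for every $q$,

$$
\sum_i\big(S_{\mu_\omega}(q)-S_{\mu_{\omega^i}}(q)\big)^2\le C\delta^2J^{-2}E_J(b).\tag{7}
$$

For Gaussian noise, the sum over $i$ of the one-measurement KL divergences is a constant times the left side of (7). For Rician noise, Proposition 2 and $S_{\mu_\omega}^2\le C/b$ bound this sum by $C/b$ times the left side. At $b=0$ the divergences vanish. By Proposition 1, the sum is in both cases at most $C\delta^2J^{2-p}e^{-\Psi(J)}$.

Let $\mathbb P_\omega$ be the law of the whole experiment. The rule for selecting $q_t$ is the same under every hypothesis, so the chain rule gives

$$
\frac1I\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le C\delta^2nJ^{-p}e^{-\Psi(J)}\le C\delta^2.
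$$

For small $\delta$, Pinsker's inequality bounds the average of the corresponding total variation distances by $1/2$. If $\omega$ is uniform, any estimator $\hat\omega$ therefore errs in at least $I/4$ coordinates in expectation. Let $\hat\omega$ index the hypothesis nearest to $\hat\nu$ in EMD. The triangle inequality and (6) bound the risk below by $cJ^{-3}I\asymp1/L_p$.

*Finite mixtures.* The superlevel sets of $v\mapsto e^{-(q\cdot v)^2}$ are slabs, which form a Vapnik–Chervonenkis class. Empirical measures drawn from $\mu_\omega$ therefore converge almost surely in EMD, and their signals converge uniformly over $q\in\mathbb R^3$. Under either noise model, a uniform signal change of size $t$ changes the experiment by at most $nt^2/(2\sigma^2)$ in KL divergence. So each $\mu_\omega$ can be replaced by a finite mixture, with an arbitrarily small change in the risk of every procedure. $\Box$

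### 5.3 Proofs for the inversion formula and the design

**Proof of Proposition 4.** Let $N$ be the least odd integer that is at least $\min(L,L^2/B_L)$. Put $\beta=B_L/(2N)$ and $\gamma=\max(1,\sqrt\beta)$. Considering the cases $L\le B_L$ and $L>B_L$ shows that $N\gamma\asymp L$. Define

$$
g(u)=\operatorname{sgn}(u)\sqrt{1-e^{-u^2}},\qquad s(t)=\frac{g(\sqrt\beta\,t)}{2g(\sqrt\beta)},\qquad Q(s)=\Big(\frac{\sin(N\arcsin s)}{Ns}\Big)^4.
$$

Fix a smooth even $\chi$ that equals 1 on $[-1,1]$ and is supported in $[-3/2,3/2]$. Set

$$
F(t)=\chi(t)\,e^{-\beta t^2}Q(s(t)).
$$

Then $F$ is even and $F(0)=1$.

*Derivatives.* The function $g$ is smooth, all its derivatives are bounded, and $|g(u)|\asymp\min(1,|u|)$. Also $1-e^{-\beta t^2}\le\max(1,t^2)(1-e^{-\beta})$. On $|t|\le3/2$ we therefore have

$$
c\min(1,\gamma|t|)\le|s(t)|\le3/4,\qquad |s^{(k)}(t)|\le C_k\gamma^k\quad(k\ge1).
$$

Write $Q(s)=[\operatorname{sinc}(N\arcsin s)\cdot(\arcsin s)/s]^4$, where $\operatorname{sinc}u=(\sin u)/u$. Every derivative of $\operatorname{sinc}$ is $O((1+|u|)^{-1})$. Hence $|Q^{(k)}(s)|\le C_kN^k(1+N|s|)^{-4}$ on $|s|\le3/4$.

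The $k$th derivative of $\chi(t)e^{-\beta t^2}$ is bounded by $C_k\gamma^k(1+\gamma|t|)^{-4}$. The bound on $F^{(k)}$ now follows from the chain and product rules, together with

$$
\big(1+N\min(1,\gamma|t|)\big)(1+\gamma|t|)\ge1+N\gamma|t|.
$$

*Coefficients.* For odd $N$, the function $\sin(N\arcsin s)$ is, up to sign, the Chebyshev polynomial of degree $N$. By the three-term recurrence, its coefficients have absolute sum at most $3^N$. So $Q$ is a polynomial of degree $2N-2$ in $s^2$, with absolute coefficient sum at most $81^N$.

Put $z=e^{-\beta t^2}$, so that $s^2=(1-z)/(4(1-e^{-\beta}))$. On $[-1,1]$ we get $F=\sum_{i=1}^{2N-1}c_iz^i$, and we take $b_i=i\beta$. Since $1/(1-e^{-\beta})\le1+1/\beta$, both $\sum|c_i|$ and $1/\beta$ are at most

$$
81^N(1+2N/B_L)^{2N}.
$$

The logarithm of this quantity is $O(1)$ if $B\ge L^2$. It is $O(L^2/B)$ if $L\le B<L^2$, and $O(L\log(1+L/B))$ if $B<L$. In every case it is $O(1+\Psi(L))$. $\Box$

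**Proof of Proposition 5.** Write $F(t)=\int\check F(r)e^{irt}dr$. Then $\check F$ is real and even, and $\int\check F=1$. Proposition 4 and integration by parts give, for every $j$,

$$
|\check F(r)|\le C_jL^{-1}(1+|r|/L)^{-j},\qquad |\check F'(r)|\le CL^{-2}.\tag{8}
$$

We use the convention $\hat\Phi(\xi)=\int\Phi(z)e^{-i\xi\cdot z}dz$ on $\mathbb R^3$. Fix a real radial Schwartz function $\varrho$ with integral 1 and with $\hat\varrho$ supported in the unit ball. Put

$$
W(z)=2\varrho(z)-\tfrac18\varrho(z/2).
$$

Then $\hat W(\xi)=2\hat\varrho(\xi)-\hat\varrho(2\xi)$ is also supported in the unit ball.

*Step 1: the angular marginal.* For $\varphi\in\mathcal L$, put $\Phi_0(z)=\varphi(z/|z|)$. Fix $(v,\lambda)\in\Theta$, and let $e(s)=(\varrho*\Phi_0)(sv)-\varphi(v)$. The angle between the axes of $sv$ and $sv-z$ is at most $\pi|z|/(2|s|)$. Hence $|e(s)|\le C\min(1,1/|s|)$.

By homogeneity of $\Phi_0$, we have $(W*\Phi_0)(sv)-\varphi(v)=2e(s)-e(s/2)$. A change of variables gives

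$$
\int\check F(r)\,(W*\Phi_0)(r\sqrt\lambda\,v)\,dr-\varphi(v)=2\int\big[\check F(r)-\check F(2r)\big]e(r\sqrt\lambda)\,dr.
$$

The right side is bounded in absolute value by

$$
C\lambda_0^{-1/2}\int|\check F(r)-\check F(2r)|\,\frac{dr}{|r|}\le\frac CL.
$$

Here we used the derivative bound in (8) for $|r|\le L$ and the decay bound for $|r|>L$.

*Step 2: smoothing at large radii.* Let $k=\lceil1/\eta\rceil$, and let $\Delta$ be the spherical Laplacian. For $\varphi\in H$ define

$$
\Phi_\varphi(z)=\big(e^{\tau(|z|)\Delta}\varphi\big)(z/|z|),\qquad \tau(r)=L^{-2}\big(1+(r/L)^{2k}\big).
$$

The heat kernel at time $\tau$ is a probability kernel with mean squared chordal displacement $2(1-e^{-2\tau})\le4\tau$. For $\varphi\in\mathcal L$, therefore,

$$
|\Phi_\varphi(z)-\Phi_0(z)|\le CL^{-1}(1+|z|/L)^k.
$$

Convolution with $W$ preserves this bound up to a constant. By (8) and Step 1,

$$
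\Big|\int\check F(r)\,(W*\Phi_\varphi)(r\sqrt\lambda\,v)\,dr-\varphi(v)\Big|\le\frac CL\qquad\text{for all }(v,\lambda)\in\Theta.\tag{9}
$$

*Step 3: energy.* Let $(Y_a)$ be an $H$-orthonormal basis of spherical harmonics, of even degrees $l\ge2$. For $Y_a$ of degree $l$, put $\Lambda=l(l+1)$. Then $\Phi_{Y_a}(z)=m(|z|)Y_a(z/|z|)$, where

$$
m(r)=e^{-\Lambda/L^2}e^{-(r/R)^{2k}},\qquad R=L^{1+1/k}\Lambda^{-1/(2k)}.
$$

This function belongs to $H^1(\mathbb R^3)$, since $|z|^{-2}$ is locally integrable. In polar coordinates,

$$
\|\nabla\Phi_{Y_a}\|_2^2=\frac{4\pi}{\Lambda}\int_0^\infty\big(\Lambda m^2+r^2m'^2\big)\,dr\le CL^{1+1/k}l^{-1/k}e^{-l^2/L^2}.
$$

These gradients are mutually orthogonal, and degree $l$ has multiplicity $2l+1$. Consequently

$$
\|\nabla\Phi_\varphi\|_2^2\le CL^{1+\eta}\|\varphi\|_H^2,\qquad \sum_a\|\nabla\Phi_{Y_a}\|_2^2\le CL^3.\tag{10}
$$

*Step 4: sampling.* Let $\xi$ have density $1/(4\pi|\xi|^2)$ on the unit ball. Its length and direction are independent and uniform. Put

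$$
G_\varphi(\xi)=\frac{4\pi|\xi|^2}{(2\pi)^3}\,\hat W(\xi)\,\hat\Phi_\varphi(\xi).
$$

This function is real, because $W$ and $\Phi_\varphi$ are real and even. Fourier inversion and Plancherel's theorem give

$$
\mathbb E\big[G_\varphi(\xi)e^{i\xi\cdot z}\big]=(W*\Phi_\varphi)(z),\qquad \mathbb E\,G_\varphi(\xi)^2\le C\|\nabla\Phi_\varphi\|_2^2.\tag{11}
$$

Let $A_0=\sum|c_i|$. Independently of $\xi$, draw an index $\iota$ with probabilities $|c_i|/A_0$, and set

$$
q=\sqrt{b_\iota}\,\xi,\qquad T=A_0\operatorname{sgn}(c_\iota)\sum_aG_{Y_a}(\xi)\,Y_a.
$$

By (10) and (11), the series converges in $H$ almost surely. For each $\varphi$, we have $\langle T,\varphi\rangle_H=A_0\operatorname{sgn}(c_\iota)G_\varphi(\xi)$ almost surely.

Take $A=C(A_0+1/\beta+1)$. Then (b) follows from (10) and (11). Given $\iota$, the density of $\log(1+|q|)$ is at most $1+b_\iota^{-1/2}\le A$, which proves (c). Finally, $|\sqrt\lambda\,\xi\cdot v|\le1$, so

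$$
\sum_ic_iS_\mu(\sqrt{b_i}\,\xi)=\int F(\sqrt\lambda\,\xi\cdot v)\,d\mu=\iint\check F(r)\,e^{ir\sqrt\lambda\,\xi\cdot v}\,dr\,d\mu.
$$

Multiply by $G_\varphi(\xi)$ and take expectations. Fubini's theorem, (11) and (9) give (a). $\Box$

**Proof of Proposition 6.** Parameterize the ball by the two spherical angles and by $u=\log(1+|q|)\in[0,U]$, where $U=\log(1+\sqrt{B_L})\le\log(1+n)$.

Put $N=\lceil n^{\eta/4}\rceil$ and $k=\lceil4/\eta\rceil$. Divide each angular range into $\lceil L\rceil N$ equal intervals, and divide $[0,U]$ into $\lceil U\rceil N$ equal intervals. For each resulting cell, list the $k^3$ points of an equally spaced product grid that includes its corners. Let $\mathcal I$ be tensor-product Lagrange interpolation in each cell, with a fixed choice of cell where several apply.

Then $D=k^3\lceil L\rceil^2\lceil U\rceil N^3\le CL^2n^\eta$, and (a) holds. The fraction of listed points with $u=0$ is $1/(k\lceil U\rceil N)$, which gives (d).

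The kernel equals $e^{-s^2}$ with $s=\sqrt\lambda\,(e^u-1)\,x\cdot v$. Every angular derivative of $s$ is bounded by $L$, and every $u$-derivative is bounded by $1+|s|$. The pure $k$th derivatives of the kernel are therefore $O(L^k)$ in the angles and $O(1)$ in $u$. Applying the one-dimensional interpolation remainder in each coordinate bounds the error by $CN^{-k}\le C/n$. Integrating against $\mu$ gives (b).

In these coordinates, the random $q$ has density at most $A$, and each cell has volume $O(U/D)$. Summing over cells gives $\mathbb E(\mathcal Iz(q))^2\le CAU\|z\|_D^2$, which implies (c). $\Box$

### 5.4 Proofs of the theorems

The EMD is at most $\pi/2$, so we may assume that $n$ exceeds a constant. Given an exponent $p'\in[5,9]$, we take $L=c_0L_{p'}$ for a small constant $c_0$. For large $n$ we have $1\le L\le n^{1/5}$, uniformly in $B\ge1$. Since $\Psi(L)\le c_0\Psi(L_{p'})$, we can choose $c_0$ so that the number $A$ of Proposition 5 satisfies

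$$
A^{20}L^{p'}\le Cn.\tag{12}
$$

We also need the accuracy of (4). For $\eta\le1/2$, each listed point is measured $\bar n\gtrsim n^{1-\eta}/L^2$ times. Under Rician noise, $\mathbb Ey^2=S_\mu^2+2\sigma^2$. Under either model, the average in (4) differs from its mean by $O(\bar n^{-1/2})$ in $L^4$. Moreover, for $S>0$,

$$
|\sqrt{t_+}-S|\le\min\big\{|t-S^2|/S,\ |t-S^2|^{1/2}\big\}.
$$

On $\mathcal M_\kappa$, we have $S_\mu\ge\kappa/(2L)$ throughout the ball. In the three cases $p=5,7,8$ of Theorem 2, the $L^4$ error of $\hat y_j$ is thus at most a constant times $\bar n^{-1/2}$, $L\bar n^{-1/2}$ and $\bar n^{-1/4}$, respectively. In one formula,

$$
\big(\mathbb E|\hat y_j-S_\mu(q^j)|^4\big)^{1/4}\lesssim s_n:=L^{-3/2}\big(L^pn^{\eta-1}\big)^a,\tag{13}
$$

where $a=1/2$ for $p=5,7$ and $a=1/4$ for $p=8$. Note that $s_n\ge n^{-1/2}$.

**Proof of Theorem 2.** Take $p'=p+\varepsilon$ and $\eta=\varepsilon/45$.

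*Optimization error.* This step is the standard greedy argument [15, 16]. Let $r_m$ be the residual after $m$ iterations, and put

$$
e_m=\|r_m\|_D^2-\|\hat y-S_\mu\|_D^2.
$$

The sequence $e_m$ is nonincreasing. An NNLS residual is orthogonal to its fit, so convexity gives $e_m\le2\langle r_m,S_\mu\rangle_D$. Since $\|f_\theta\|_D\le1$, we have $\rho(r_m)\ge e_m/2$ whenever $e_m>0$.

Refitting does at least as well as a line search along the new kernel, and deleting zero weights leaves the fit unchanged. Thus $e_{m+1}\le e_m-\alpha^2e_m^2/4$ whenever $e_m>0$. It follows that $e_m\le4/(\alpha^2m)\le4/n$.

Let $\hat\mu$ be the fitted measure and put $V=S_{\hat\mu}-S_\mu$. Then $\|V\|_D\le2\|\hat y-S_\mu\|_D+2/\sqrt n$. By (13), $\mathbb E\|V\|_D\lesssim s_n$.

*From the signal to the fODF.* Since $V(0)=|\hat\mu|-1$, Proposition 6(d) gives

$$
\big||\hat\mu|-1\big|\lesssim n^{\eta/2}\|V\|_D.
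$$

Let $\mathbb E_q$ denote the average over the random $q$ of Proposition 5, with the data held fixed. Proposition 6(b,c) gives

$$
\big(\mathbb E_qV(q)^2\big)^{1/2}\lesssim A^{1/2}n^{\eta/2}\|V\|_D+(1+|\hat\mu|)/n.
$$

Normalizing $\nu_{\hat\mu}$ changes the integral of any $\varphi\in\mathcal L$ by at most $\frac\pi2\big||\hat\mu|-1\big|$, and this also holds if $\hat\mu=0$. Apply Proposition 5(a) to $\mu$ and $\hat\mu$, and then Cauchy–Schwarz with Proposition 5(b). We obtain

$$
\mathrm{EMD}(\hat\nu,\nu_\mu)\lesssim\frac{1+|\hat\mu|}{L}+AL^{(1+\eta)/2}\big(\mathbb E_qV(q)^2\big)^{1/2}+\big||\hat\mu|-1\big|.
$$

Taking expectations and using $a\ge1/4$,

$$
\mathbb E\,\mathrm{EMD}(\hat\nu,\nu_\mu)\lesssim\frac1L+A^{3/2}L^{1/2}n^\eta s_n\le\frac1L\Big[1+\big(A^6L^pn^{5\eta-1}\big)^a\Big].
$$

By (12), $A^6L^p\lesssim n^{p/(p+\varepsilon)}\le n^{1-5\eta}$. The bracket is therefore bounded. The comparison with $L_p$ is in Section 5.1. $\Box$

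**Proof of Theorem 1.** Proposition 3 gives the lower bounds, and Theorem 2 gives the bound $1/L_{8+\varepsilon}$. The two sharp upper bounds remain.

*Gaussian noise.* Take $p'=5$ and $\eta=1/2$, and use the estimator of Section 2.2. Proposition 5(a) gives $\operatorname{err}(\mathbb EZ,\nu_\mu)\le C/L$. By Proposition 5(b) and (12),

$$
\mathbb E\|Z-\mathbb EZ\|_H^2\le(1+\sigma^2)A^2L^3/n\lesssim L^{-2}.
$$

Now apply (3).

*Rician noise on $\mathcal M_\kappa$.* Take $p'=7$ and $\eta=1/30$. Run the grid design, which uses at most $n/2$ measurements. Let $\tilde S$ be $\mathcal I\hat y$ clipped to $[\kappa/(2L),1]$. This interval contains every value of $S_\mu$ on the ball. By Proposition 6(a,b) and (13),

$$
\sup_{|q|^2\le B_L}\mathbb E\big(\tilde S(q)-S_\mu(q)\big)^4\lesssim\big(L^4n^{\eta-1}\big)^2.\tag{14}
$$

Draw $\lfloor n/2\rfloor$ independent pairs $(q_i,T_i)$ and measure $y_i$ at $q_i$. These locations do not depend on the data. Take one Newton step for the square root, starting from $\tilde S$:

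$$
\tilde y_i=\frac{y_i^2-2\sigma^2+\tilde S(q_i)^2}{2\tilde S(q_i)}.
$$

Given the grid data and $(q_i,T_i)$, the second moment of $\tilde y_i$ is $O(L^2)$. Its mean is the value at $q_i$ of

$$
S_\mu+\frac{(S_\mu-\tilde S)^2}{2\tilde S}.\tag{15}
$$

Let $Z$ be the average of the $\tilde y_iT_i$. Given the grid data, its variance in $H$ is $O(A^2L^5/n)$, which is $O(L^{-2})$ by (12).

The first term of (15) contributes bias $O(1/L)$, by Proposition 5(a). For the second term, use Cauchy–Schwarz and Proposition 5(b), which are uniform in $\varphi\in\mathcal L$, and then (14). Its expected contribution to $\operatorname{err}(Z,\nu_\mu)$ is at most

$$
C\,AL^{(1+\eta)/2}\cdot L\cdot L^4n^{\eta-1}=\frac CL\cdot\frac{AL^{(13+\eta)/2}}{n^{1-\eta}}\lesssim\frac1L.
$$

The last step uses (12) and $(13+\eta)/2<7(1-\eta)$. Hence $\mathbb E\operatorname{err}(Z,\nu_\mu)\lesssim1/L$, and (3) completes the proof. $\Box$

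**Proof of Proposition 7.** (a) A Rician observation can be simulated from a Gaussian one, so $\mathcal R_R\ge\mathcal R_G$.

For the lower bound, repeat the proof of Proposition 3. The right side of (7) gains a factor $e^{-2\lambda_\perp b}$. Considering $b\le J$ and $b>J$ in Proposition 1 gives

$$
e^{-2\lambda_\perp b}E_J(b)\le4\max\{2^{-J},e^{-2\lambda_\perp J}\}.
$$

The argument therefore applies with $J=\lceil C\log n\rceil$, and gives risk at least $c/\log n$.

For the upper bound, take $n$ large and use only $b\le B'=(\log n)/(4\lambda_\perp)$. Multiply each observation by $e^{\lambda_\perp b}$. The result has mean (1) and second moment $O(\sqrt n)$. The Gaussian proof of Theorem 1 then gives risk $O(1/L_5(\sqrt n,B'))=O(1/\log n)$.

(b) Let $b_1,\dots,b_k$ be the positive $b$-values used. The coefficient $a_1(t)$ from the proof of Proposition 1 is entire and tends to 0 as $t\to\infty$. By analytic continuation, the constant 1 is not in the span of the functions $\lambda\mapsto a_1(b_i\lambda)$ on $[\lambda_0,1]$. So there is a signed measure $m$ on that interval, with variation measure $|m|$ of mass 1, such that

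$$
\int a_1(b_i\lambda)\,dm=0\quad\text{for all }i,\qquad \int dm\ne0.
$$

Since $|P_2|\le1$ and $P_2(v_3)$ has mean zero, the measures

$$
d\mu_\pm=dv\,d|m|(\lambda)\pm P_2(v_3)\,dv\,dm(\lambda)
$$

belong to $\mathcal M$. By the Funk–Hecke formula, their signals agree on every shell used, and both equal 1 at $b=0$. Their fODFs have the distinct densities $1\pm(\int dm)P_2(v_3)$. Every procedure therefore has risk at least half the EMD between them. $\Box$
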